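# Minimax rates for recovering a convex polygon from noisy moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a convex polygon with at most $n$ vertices from its moments, observed in Gaussian noise of level $\sigma$. The polygon lies between two concentric discs of fixed radii $r$ and $R$, where $2r<R<1$. No separation of the vertices is assumed. For geometric moments and $n\ge4$, the minimax Hausdorff risk has the exact order $\sigma^{1/(n-1)}$. It is attained by a least squares estimator that uses neither $n$ nor $\sigma$. For complex moments, on which Prony-type algorithms operate, the risk is at most of order $\sigma^{1/(2n-5)}$. It is at least of order $\sigma^{1/(2n-6)}$ if $n\ge5$ and $r$ is small. Thus, for large $n$, using only complex moments costs about a square root in accuracy, whatever the algorithm. The rate $\sigma^{1/(n-1)}$ is also minimax for tomography with at least $n+4$ smoothly blurred projections.

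*Mathematics Subject Classification:* 62C20, 62G20, 44A60, 52A10

*Key words:* Minimax estimation – Shape from moments – Convex polygon – Prony method – Tomography

## 1. Introduction

This paper concerns the accuracy with which a convex polygon can be recovered from noisy values of its moments. The geometric and complex moments of a compact set $G$ in the unit disc are

$$\mu_{k,l}(G)=\iint_G x^ky^l\,dx\,dy,\qquad c_k(G)=\iint_G z^k\,dx\,dy,\quad z=x+iy. \tag{1}$$

Polygons are the basic example in the shape-from-moments literature. If $G$ has vertices $z_1,\dots,z_n$, the Motzkin–Schoenberg formula [see Davis (1964)] gives

$$k(k-1)\,c_{k-2}(G)=\sum_{j=1}^n a_jz_j^k, \tag{2}$$

with weights $a_j$ independent of $k$. Milanfar et al. (1995) deduced that a convex $n$-gon can be computed from $c_0,\dots,c_{2n-3}$ by Prony's method. Golub, Milanfar and Varah (1999) and Elad, Milanfar and Golub (2004) developed versions for inexact data. At a fixed polygon with a known number of vertices, the error is proportional to the noise level. The constant blows up as vertices approach each other, so this says nothing about the minimax risk.

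Goldenshluger and Spokoiny (2004) pointed out that these procedures lacked a statistical theory. They turned to general convex sets, for which they obtained a logarithmic rate from geometric moments. Kousholt and Schulte (2021) proved deterministic stability bounds for general convex sets. Putinar (2020) proved Hölder bounds for sets defined by a single polynomial inequality, a class that does not contain polygons. To our knowledge, the minimax rate over polygons was not known for either kind of moments.

We consider convex polygons with at most $n$ vertices that lie between two fixed discs, as specified in Section 2. Our contributions are as follows.

- For geometric moments and $n\ge4$, the minimax Hausdorff risk has order $\sigma^{1/(n-1)}$. Near a polygon with $n_0<n$ vertices it has order $\sigma^{1/(n-n_0+2)}$. One estimator attains all these rates.
- For complex moments the risk is $O(\sigma^{1/(2n-5)})$. It is at least of order $\sigma^{1/(2n-8)}$ for $n\ge6$, and at least of order $\sigma^{1/(2n-6)}$ if $n\ge5$ and the inner disc is small. We do not close the remaining gap between $2n-6$ and $2n-5$.

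Hence the reduction to complex moments, which loses nothing when the data are exact, roughly halves the exponent of convergence when $n$ is large.

These results may be compared with those for colliding point masses, due to Heinrich and Kahn (2018), Wu and Yang (2020), and Batenkov, Goldman and Yomdin (2021). We borrow from that literature the use of shrinking clusters with matching moments, and of Newton interpolation. There, however, the weights are free parameters. The weights in (2) are determined by the vertices, and the existence of clusters with many matching moments becomes the main issue.

We construct such clusters from two polygonal lines inscribed in a parabola at the Chebyshev nodes. They give two $n$-gons that share about $n^2/2$ geometric moments, although the pair has only $4n$ parameters. The matching upper bound uses a polynomial with the sign of the difference of two indicators, an idea that goes back to Markov [see Krein and Nudelman (1977)]. The exact exponent comes from showing that long edges do not contribute to it.

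Sections 2 and 3 treat geometric and complex moments, respectively. Section 4 gives the application to tomography, and Section 5 contains the proofs.

## 2. Reconstruction from geometric moments

Let $D_t$ be the closed disc of radius $t$ centered at the origin, and fix $0<2r<R<1$. Let $\mathcal K$ be the class of compact convex sets $K$ with $D_r\subset K\subset D_R$. Let $\mathcal P_n\subset\mathcal K$ consist of the polygons with at most $n$ vertices. Both classes are compact in the Hausdorff metric $d_H$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $r$ and $R$.

We observe

$$y_{k,l}=\mu_{k,l}(G)+\sigma\varepsilon_{k,l},\qquad k,l=0,1,\dots, \tag{3}$$

where $0<\sigma\le1$ and the $\varepsilon_{k,l}$ are independent standard Gaussian variables. The risk of an estimator $\tilde G$ on a class $\mathcal C$ is

$$\sup_{G\in\mathcal C}\big[\mathbb E\,d_H^2(\tilde G,G)\big]^{1/2},$$

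and the minimax risk is its infimum over all estimators.

We begin with a deterministic inequality in which only one of the two sets has to be a polygon. Put

$$\Delta_M(K,P)=\max_{k+l\le M}|\mu_{k,l}(K)-\mu_{k,l}(P)|.$$

**Theorem 1.** *Let $P\in\mathcal K$ be a polygon with at most $j+s$ edges, $j$ of which have length at least $\lambda\in(0,1]$. Then for every $K\in\mathcal K$*

$$d_H(K,P)^{s+2}\le C^{s+1}\,(Cj/\lambda)^{2j}\,\Delta_{s+2j}(K,P), \tag{4}$$

*where $0^0=1$. In particular, for all $n\ge3$, $P\in\mathcal P_n$ and $K\in\mathcal K$,*

$$d_H(K,P)\le C\,\Delta_{n+3}(K,P)^{1/(n-1)}. \tag{5}$$

Define $\hat G$ as a measurable minimizer of

$$\sum_{k,l\ge0}4^{-k-l}\,[y_{k,l}-\mu_{k,l}(K)]^2,\qquad K\in\mathcal K. \tag{6}$$

**Theorem 2.** *Consider the observations (3).*

*(i) For every $n\ge4$, the risk of $\hat G$ on $\mathcal P_n$ is at most $C\sigma^{1/(n-1)}$, and the minimax risk on $\mathcal P_n$ is at least $c\,n^{-2}\sigma^{1/(n-1)}$.*

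*(ii) Let $P_0\in\mathcal K$ have exactly $n_0<n$ vertices and contain $D_r$ in its interior. Let $\kappa>0$ be sufficiently small, depending on $P_0$ and $n$. On the class $\{P\in\mathcal P_n:d_H(P,P_0)\le\kappa\}$, both the risk of $\hat G$ and the minimax risk are of order $\sigma^{1/(n-n_0+2)}$. Here the constants also depend on $P_0$, $n$ and $\kappa$.*

The constants $c$ and $C$ in (i) do not depend on $n$, so $n$ may grow as $\sigma\to0$. Inequality (4) shows the source of the slow rate: each short edge adds one to the denominator of the exponent, and long edges add nothing, however flat the angles between them are.

## 3. Reconstruction from complex moments

Now suppose that we observe

$$y_k=c_k(G)+\sigma(\varepsilon_k+i\varepsilon_k'),\qquad k=0,1,\dots, \tag{7}$$

with independent standard Gaussian $\varepsilon_k,\varepsilon_k'$. In this section the constants may also depend on $n$.

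**Theorem 3.** *For $n\ge3$ and $P,Q\in\mathcal P_n$,*

$$d_H(P,Q)\le C\max_{k\le2n-3}|c_k(P)-c_k(Q)|^{1/(2n-5)}. \tag{8}$$

*Consequently, a minimizer of $\sum_{k\le 2n-3}|y_k-c_k(P)|^2$ over $P\in\mathcal P_n$ has risk at most $C\sigma^{1/(2n-5)}$ on $\mathcal P_n$.*

**Theorem 4.** *In the model (7), the minimax risk on $\mathcal P_n$ is at least*

*(i) $c\,\sigma^{1/(2n-6)}$, if $n\ge5$ and $r\le r_0$, where $r_0=r_0(n,R)>0$;*

*(ii) $c\,\sigma^{1/(2n-8)}$, if $n\ge6$ and $r<R/2$ is arbitrary.*

The same factor of two appears in the order of the moments needed for exact recovery.

**Corollary.** *A convex $n$-gon is determined among all planar convex bodies by its geometric moments of order at most $n$, and order $n-1$ does not suffice in general. For every $n\ge4$ there are two distinct convex $n$-gons with the same complex moments $c_0,\dots,c_{2n-7}$.*

For comparison, the method of Lasserre and Putinar (2015) for convex sets with an algebraic boundary of degree $n$ uses geometric moments up to order $2n$.

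## 4. Application to tomography

Let $R_\theta G(t)$ be the length of $G\cap\{x\cos\theta+y\sin\theta=t\}$. Suppose that the detector has a known profile $\Psi\in C_c^\infty(\mathbb R)$ with $\int\Psi=1$. For fixed distinct angles $\theta_1,\dots,\theta_J\in[0,\pi)$ we observe

$$Y_j(dt)=(\Psi*R_{\theta_j}G)(t)\,dt+\sigma W_j(dt),\qquad t\in\mathbb R, \tag{9}$$

where the $W_j$ are independent Gaussian white noises.

**Theorem 5.** *If $n\ge4$ and $J\ge n+4$, the minimax risk on $\mathcal P_n$ in the model (9) is of order $\sigma^{1/(n-1)}$. The constants depend on $r$, $R$, $n$, $\Psi$ and the angles.*

*Remarks.*

1. In the approach of Milanfar et al. (1995), projections are first converted into complex moments. Suppose that the data (9) are replaced by fixed linear unbiased estimates of finitely many $c_k$. These form a Gaussian vector with covariance $\sigma^2\Sigma$ and mean in the range of $\Sigma$. The proof of Theorem 4 therefore applies, and its lower bounds hold for any subsequent processing.

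2. Our estimators are defined by nonconvex minimization. We make no claim about their computational cost.

## 5. Proofs

We write $|E|$ for area and $\|p\|$ for the sum of the absolute values of the coefficients of a polynomial $p$. We use two facts about a planar convex body $B$. The first is $|B-B|\le6|B|$ [Rogers and Shephard (1957)]. The second is the inequality of Brudnyi and Ganzburg (1973): if $E\subset B$ is measurable and $\deg p\le s$, then

$$\sup_B|p|\le(8|B|/|E|)^s\sup_E|p|.$$

Applying it to the part of $E$ where $|p|$ is at most twice its mean gives

$$\int_B|p|\le 24\cdot192^s\int_E|p|\qquad\text{whenever } |E|\ge|B|/12. \tag{10}$$

All lower bounds use the two-point method. If the mean vectors of the observations under $P$ and $Q$ are within Hilbert distance $\sigma$, the two laws are within total variation $1/2$. Every estimator then has risk at least $d_H(P,Q)/8$ on $\{P,Q\}$.

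### 5.1. Proof of Theorem 1

The argument uses only that $K$ and $P$ lie between $D_r$ and $D_1$. Both sides of (4) are continuous in $K$. After halving $r$, we may therefore assume that $K$ is a polygon and that no vertex of either set lies on the boundary of the other. The boundaries then meet in finitely many points and cross at each of them. Put $\chi=\mathbf 1_K-\mathbf 1_P$ and $S=K\triangle P$. Null sets are ignored.

**Lemma 1.** *Let $a\ne b$ be points of $\partial K\cap\partial P$, and let $\Gamma$ be the sector with apex $0$ swept counterclockwise from $a$ to $b$. Let $\ell$ be the affine function with $|\nabla\ell|=1$ that vanishes at $a$ and $b$ and is negative to the right of the directed line from $a$ to $b$.*

*(i) We have $\ell<0$ on $S\cap\Gamma$ and $\ell>0$ on $S\setminus\Gamma$.*

*(ii) There is a polynomial $q$ with $\deg q\le2$ and $\|q\|\le4$ that has the sign of $\ell$ on $S$ and satisfies $|q(x)|\ge c\,\mathrm{dist}(x,\{a,b\})^2$ for $x\in S$.*

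*Proof.* (i) For $G=K$ or $G=P$, take the counterclockwise arc of $\partial G$ from $a$ to $b$. Closed by the chord, it has winding number $\mathbf 1_{G\cap\{\ell<0\}}$. Closed through the origin, it has winding number $\mathbf 1_{G\cap\Gamma}$. The difference does not depend on $G$. Hence $\chi\mathbf 1_{\{\ell<0\}}=\chi\mathbf 1_\Gamma$.

(ii) Suppose that $K\cap P$ contains the disc of radius $\varrho$ about a point $o$. Let $L$ be the ray from $o$ through $a$. We claim that

$$\mathrm{dist}(x,L)\ge\varrho|x-a|/3,\qquad x\in S. \tag{11}$$

The gauge functions of $K$ and $P$ centered at $o$ are $1/\varrho$-Lipschitz and agree on $L$. The number 1 lies between their values at $x$. So at the point $x'\in L$ nearest to $x$, their common value is within $|x-x'|/\varrho$ of 1. This gives $|x'-a|\le2|x-x'|/\varrho$, and (11) follows. The same holds for $b$.

If $|\ell(0)|\le r/2$, let $o$ be the point of the line $ab$ nearest to the origin, and let $\varrho=r/2$. The line is the union of the rays from $o$ through $a$ and $b$. By (11), $q=\ell$ has the required properties.

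Otherwise we may assume $\ell(0)>r/2$, interchanging $a$ and $b$ if necessary. Then $\Gamma$ is convex, and $\ell\ge r/2$ on $-\Gamma$. Let $u_a,u_b$ be the unit linear forms that vanish at $a,b$, respectively, and are nonnegative on $\Gamma$. Set

$$q=\ell-\tfrac r4u_au_b.$$

On $S\setminus(-\Gamma)$ the two terms $\ell$ and $-\frac r4u_au_b$ have the same sign, by (i). On $S\cap(-\Gamma)$ the second has modulus at most $\ell/2$. Thus on $S$ the polynomial $q$ has the sign of $\ell$, and

$$|q|\ge\max\{|\ell|/2,\ r|u_au_b|/4\}.$$

This suffices at points where $|\ell(x)|\ge r/4$. Any other $x\in S$ is at distance at least $r/4$ from $-\Gamma$. Together with (11) for $o=0$, this yields $|u_a(x)|\ge r|x-a|/8$, and likewise for $b$. □

*Proof of Theorem 1.* Write $\Delta=\Delta_{s+2j}(K,P)$. We shall find a product $p$ of at most $s$ affine functions with unit gradients such that

$$\int_S|p|\le C^{s+1}(Cj/\lambda)^{2j}\Delta. \tag{12}$$

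If the boundaries do not meet, the sets are nested and $p=1$ works. Assume that they meet.

*Step 1: sign polynomials.* Call the components of $K\setminus P$ lunes. Each lune is the part of $S$ in a sector between two consecutive crossing points. An edge of $P$ meets $K$ in a connected set, so it borders at most one lune.

Mark $j$ edges of length at least $\lambda$, and call a lune *free* if it borders only marked edges. There are at most $j$ free lunes and at most $s$ others. Let $F$ be the union of the free lunes. With the notation of Lemma 1, let $p$ be the product of the functions $\ell$ over the lunes that are not free. Let $w$ be the product of the polynomials $q$ over the free lunes.

Then $pw\le0$ on $K\setminus P$ and $pw\ge0$ on $P\setminus K$. Also, $p$ has the sign of $-\chi$ on $S\setminus F$. Hence

$$\int_S|pw|=-\int pw\chi\le4^{s+j}\Delta,\qquad \int_S|p|\le4^s\Delta+2\int_F|p|. \tag{13}$$

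*Step 2: the free lunes.* For a marked edge $e$, let $A$ be the set of points of $K$ that lie in the sector over $e$ and on the outer side of $e$. This is a compact convex set, and at most $j$ such sets cover $F$. Assume $|A|>0$, and put $\lambda'=r\lambda/4$. We claim that there are convex bodies $A^*$ and $B$ with

$$A^*\subset S,\qquad \operatorname{diam}A^*\ge\lambda',\qquad A\cup A^*\subset B,\qquad |B|\le6|A^*|.$$

If $\operatorname{diam}A\ge\lambda'$, take $A^*=B=A$.

Otherwise the segment $K\cap e$ is shorter than $\lambda/4$. So $e\setminus K$ has a component $(b,v]$ of length at least $\lambda/4$, where $b\in A\cap\partial K$. Put

$$A^*=b-t(A-b),\qquad t=\lambda'/\operatorname{diam}A>1.$$

Every point of $A$ projects radially into $K\cap e$. Therefore $A$ lies on the outer side of $e$ and on the side of the line $0b$ opposite to $v$. It follows that $A^*$ lies in the angle at $b$ of the triangle $0bv$. The altitude of this triangle from $b$ is at least $r|b-v|\ge\lambda'$. Hence $A^*$ lies in the triangle, and so in $P$.

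The set $A^*$ misses the interior of $K$, because otherwise $b$ would be interior to $K$. Thus $A^*\subset S$. The set $B=b+(A^*-A^*)$ contains both $A$ and $A^*$, and the claim is proved.

A disc of radius $\varrho$ covers at most a fraction $4\varrho/\lambda'$ of $A^*$. Indeed, if $\omega$ is the width of $A^*$ orthogonal to a diameter, the disc covers area at most $2\varrho\omega$, while $|A^*|\ge\lambda'\omega/2$.

Remove from $A^*$ the discs of radius $\lambda'/(16j)$ about the endpoints of the free lunes. The remaining set $E$ satisfies $|E|\ge|A^*|/2\ge|B|/12$. By Lemma 1(ii), $|w|\ge(c\lambda/j)^{2j}$ on $E$. Now (10) gives

$$\int_A|p|\le C^{s+1}\int_E|p|\le C^{s+1}(Cj/\lambda)^{2j}\int_S|pw|.$$

Summing over the marked edges and using (13), we obtain (12).

*Step 3: conclusion.* Let $\eta=d_H(K,P)\le1$. Choose a point $x$ of one set at distance $\eta$ from the other. The disc $(1-\eta/3)x+(\eta/3)D_r$ lies in $S$. For any affine $\ell$ with unit gradient, the mean of $\ln|\ell|$ over this disc is at least $\ln(c\eta)$. By Jensen's inequality, $\int_S|p|\ge(c\eta)^{s+2}$. This proves (4).

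For (5), let $e_1,e_2$ be the two longest edges of $P$. Every vertex is joined to an endpoint of $e_1$ by a path along the remaining edges. The width of $P$ orthogonal to $e_1$ is at least $2r$, so these edges have total length at least $2r$. Hence $P$ has three edges of length at least $2r/n$. Apply (4) with $j=3$, $s=n-3$ and $\lambda=2r/n$. □

### 5.2. Proof of Theorem 2

*Upper bounds.* Let $Z^2=\sum4^{-k-l}\varepsilon_{k,l}^2$, so that $\mathbb EZ^2=16/9$. By (6) and the triangle inequality,

$$\Delta_M(\hat G,G)\le2^{M+1}\sigma Z\quad\text{for every }M.$$

The upper bound in (i) follows from (5) and Jensen's inequality.

For (ii), there are $\kappa,\lambda>0$ such that every $P\in\mathcal P_n$ within distance $\kappa$ of $P_0$ has $n_0$ edges of length at least $\lambda$. Otherwise, passing to a limit would show that $P_0$ has fewer than $n_0$ edges. Apply (4) with $j=n_0$ and $s=n-n_0$.

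*Lower bounds.* Let $m\ge2$ and $N=2m$. The curve $\gamma(\theta)=(\cos\theta,\cos2\theta)$ runs along the parabola $y=2x^2-1$. Put

$$v_j=\gamma\Big(\frac{(2j-1)\pi}{2N}\Big),\qquad j=1,\dots,N,$$

and let $x_j$ be the abscissa of $v_j$. Let $f$ and $g$ be the piecewise linear functions whose graphs are the paths

$$v_1v_3\cdots v_{N-1}v_N\qquad\text{and}\qquad v_1v_2v_4\cdots v_N.$$

Extend both to the right along the line $v_1v_2$, and to the left along the line $v_{N-1}v_N$.

The chord $v_jv_k$ has slope $2(x_j+x_k)$, so $f$ and $g$ are convex. Their epigraphs $E_f$ and $E_g$ have $m$ vertices each, the odd and the even $v_j$, respectively. Both are obtained by cutting the corner off the wedge $W$ above the two extension lines. The slopes of these lines have modulus between 2 and 4, and the removed parts lie in $[-1,1]\times[-3,1]$.

The vertex $v_m$ of one epigraph lies below the edge $v_{m-1}v_{m+1}$ of the other, by $2(x_{m-1}-x_m)(x_m-x_{m+1})$. Its distance from the other epigraph is therefore at least $cN^{-2}$.

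**Lemma 2.** *The function $\chi=\mathbf 1_{E_f}-\mathbf 1_{E_g}$ satisfies*

$$\iint x^ky^l\chi\,dx\,dy=0\qquad\text{whenever } k+2l+3<N. \tag{14}$$

*Proof.* Let $\Pi_t$ be the closed polygonal line with successive vertices $\gamma(t+2\pi j/N)$, $j=0,\dots,N-1$. Put

$$I(t)=\oint_{\Pi_t}x^ky^{l+1}\,dx.$$

For $t=\pi/(2N)$ the vertices are $v_1,v_3,\dots,v_{N-1},v_N,v_{N-2},\dots,v_2$. So the integral in (14) equals $\pm I(\pi/(2N))/(l+1)$.

Each edge contributes to $I$ a trigonometric polynomial in $t$ of degree at most $k+2l+3<N$. Since $I$ has period $2\pi/N$, it is constant. Finally, $\Pi_{-t}$ is $\Pi_t$ traversed backwards, so $I$ is odd. Hence $I=0$. □

In particular, $\chi$ annihilates all polynomials of degree at most $m-2$. This property is affine invariant.

Let $P_0\in\mathcal K$ have $n_0$ vertices and contain $D_r$ in its interior, and put $m=n-n_0+1$. Map $W$ affinely onto the angle of $P_0$ at a vertex $z_0$. The linear part of this map and its inverse can be bounded independently of $m$. Then shrink about $z_0$ by a factor $\delta$. Let $P$ and $Q$ be the intersections of $P_0$ with the images of $E_f$ and $E_g$.

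For $\delta$ below a threshold independent of $m$, we have $P,Q\in\mathcal P_n$, both sets agree with $P_0$ outside the disc of radius $C\delta$ about $z_0$, and

$$d_H(P,Q)\ge c\delta/m^2. \tag{15}$$

For $|\xi|=|\zeta|=1$,

$$\sum_{k,l}[\mu_{k,l}(P)-\mu_{k,l}(Q)]\,\xi^k\zeta^l=\iint\frac{\mathbf 1_P-\mathbf 1_Q}{(1-\xi x)(1-\zeta y)}\,dx\,dy .$$

The kernel is holomorphic and bounded in the ball of radius $(1-R)/2$ about $z_0$ in $\mathbb C^2$. Subtract its Taylor polynomial of degree $m-2$, which contributes nothing to the integral. The remainder is at most $(C\delta)^{m-1}$ on $P\triangle Q$, a set of area at most $C\delta^2$. Parseval's identity gives

$$\Big(\sum_{k,l}|\mu_{k,l}(P)-\mu_{k,l}(Q)|^2\Big)^{1/2}\le(C\delta)^{m+1}. \tag{16}$$

The constants here depend on $P_0$ but not on $m$.

Take $\delta=c\sigma^{1/(m+1)}$ and apply the two-point bound. This proves (ii). For (i), let $P_0$ be an equilateral triangle inscribed in $D_R$. Its inradius is $R/2>r$, and $m+1=n-1$. □

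### 5.3. Proof of Theorem 3

Consider an edge of $P$ with outer unit normal $u\in\mathbb C$, at distance $h\ge r$ from the origin. On this edge

$$\bar z=\alpha z+\beta,\qquad\text{where } \alpha=-\bar u^2,\quad \beta=2h\bar u.$$

Let $\nu_P$ be the complex measure that places at each vertex the counterclockwise jump of $\alpha$. These jumps are nonzero, and $\nu_P$ has total variation at most $4\pi$. At a vertex $z$, the jump of $\beta$ is $-z$ times that of $\alpha$. Green's formula gives (2) in the form

$$\int F\,d\nu_P=2i\iint_PF''\,dx\,dy\qquad\text{for polynomials }F(z).$$

Let $\nu=\nu_P-\nu_Q$, and let $\epsilon$ be the maximum of $|c_k(P)-c_k(Q)|$ over $k\le 2n-3$. Then

$$\Big|\int z^k\,d\nu\Big|\le C\epsilon,\qquad k\le2n-1.$$

The measure $\nu$ is carried by the set $V$ of vertices of $P$ and $Q$, which has at most $2n$ points. So $\epsilon=0$ implies $\nu=0$, and hence $P=Q$. By compactness of $\mathcal P_n$, it suffices to prove (8) when $0<\epsilon\le1$ and $\eta=d_H(P,Q)$ is below a small constant. Put $\delta=\epsilon^{1/(2n-5)}$.

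*Step 1.* We show that for every 1-Lipschitz function $\phi:V\to\mathbb C$ with $|\phi|\le1$,

$$\Big|\int\phi\,d\nu\Big|\le C\delta. \tag{17}$$

Join two points of $V$ when their distance is less than $\delta$. On each connected component, let $\tilde\phi$ equal the value of $\phi$ at one chosen point. Then $|\tilde\phi-\phi|\le2n\delta$, and $\tilde\phi$ is $(1+4n)$-Lipschitz.

A subset $A\subset V$ with more than $2n-4$ points contains all but at most one of the vertices of one polygon. That polygon lies within distance $\operatorname{diam}A$ of a segment, so $\operatorname{diam}A\ge r$.

We claim that the divided differences of $\tilde\phi$ satisfy

$$|\tilde\phi[A]|\le C\delta^{\,2-\min(\#A,\,2n-4)},\qquad \#A\ge2.$$

For $\#A=2$ this is the Lipschitz bound. If $A$ lies in one component, then $\tilde\phi[A]=0$. Otherwise choose $a,b\in A$ at maximal distance and use

$$\tilde\phi[A]=\frac{\tilde\phi[A\setminus\{a\}]-\tilde\phi[A\setminus\{b\}]}{b-a}.$$

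Here $|b-a|\ge\delta$, and $|b-a|\ge r$ if $\#A>2n-4$. The claim follows by induction.

By Newton's formula, $\tilde\phi$ agrees on $V$ with a polynomial of degree at most $2n-1$ whose coefficients are $O(\delta^{6-2n})$. Hence $|\int\phi\,d\nu|\le C\delta+C\epsilon\delta^{6-2n}$, which is (17).

*Step 2.* Parametrize $\partial P$ by $z_P=\rho_P(\varphi)e^{i\varphi}$. Regard $u_P,h_P,\alpha_P,\beta_P$ as step functions of $\varphi$, and do the same for $Q$.

Let $\psi$ be periodic with $\psi(0)=0$ and $|\psi'|\le1$. Apply (17) to constant multiples of $\psi(\arg z)$ and $z\psi(\arg z)$, and integrate by parts. This gives

$$\Big|\int\psi'(\alpha_P-\alpha_Q)\,d\varphi\Big|+\Big|\int\psi'(\beta_P-\beta_Q)\,d\varphi\Big|\le C\delta.$$

Here $\psi'$ is an arbitrary function with mean zero and modulus at most 1. So there are constants $\alpha_0,\beta_0$ with

$$\|\alpha_P-\alpha_Q-\alpha_0\|_{L^1}+\|\beta_P-\beta_Q-\beta_0\|_{L^1}\le C\delta. \tag{18}$$

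It remains to bound $M=|\alpha_0|+|\beta_0|$.

*Step 3.* Since $\alpha_Qz_Q+\beta_Q=\bar z_Q$, the function

$$u_P\big[(\alpha_P-\alpha_Q)z_Q+\beta_P-\beta_Q\big]=2\big[h_P-\mathrm{Re}(\bar u_Pz_Q)\big]$$

is real. Put $U=u_P(\alpha_0z_P+\beta_0)$. From (18) and $|z_P-z_Q|\le\eta/r$ we get

$$\|\mathrm{Im}\,U\|_{L^1}\le C\delta+C\eta M.$$

We now use an identity of Rellich type. On $\partial P$ we have $dz=iu_P|dz|$, so Cauchy's theorem for $(\alpha_0z+\beta_0)^2z$ reads

$$\oint_{\partial P} U^2\,\bar u_Pz\,|dz|=0.$$

Take real parts, and use $\mathrm{Re}(\bar u_Pz)=h_P\ge r$ and $\big|U^2-|U|^2\big|=2|U|\,|\mathrm{Im}\,U|$. Since $|dz|\le d\varphi/r$, we obtain

$$r\oint|U|^2|dz|\le2\oint|U|\,|\mathrm{Im}\,U|\,|dz|\le CM(\delta+\eta M).$$

By Cauchy's formulas for $\alpha_0$ and $\beta_0$, the left side is at least $cM^2$. For small $\eta$ this gives $M\le C\delta$. Therefore $\|\beta_P-\beta_Q\|_{L^1}\le C\delta$.

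Finally, $1/\rho_P=\mathrm{Re}(2e^{i\varphi}/\bar\beta_P)$ and $|\beta_P|\ge2r$, and similarly for $Q$. The continuous function $1/\rho_P-1/\rho_Q$ and its derivative are thus bounded almost everywhere by $C|\beta_P-\beta_Q|$. Hence

$$\eta\le\|\rho_P-\rho_Q\|_\infty\le C\delta.$$

This proves (8). The risk bound follows as in Section 5.2. □

### 5.4. Proof of Theorem 4

We deform the configuration of Lemma 2 so that about twice as many complex moments vanish.

**Lemma 3.** *Let $m\ge3$ and $N=2m$. There are wedges $W$ with opening angle arbitrarily close to $\pi$ that have the following property. The corner of $W$ can be cut off in two ways, giving distinct convex sets $E,E'$ with $m$ vertices each, such that*

$$\iint z^k(\mathbf 1_E-\mathbf 1_{E'})\,dx\,dy=0,\qquad 0\le k\le N-5.$$

*Proof.* Let $v^0$ be the configuration $(v_1,\dots,v_N)$ of Section 5.2. For a nearby configuration $v$, define $f,g$ and $\chi_v$ in the same way. The functions remain convex and distinct, with $m$ breakpoints each. Put

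$$C_k(v,\tau)=\iint(x+i\tau y)^k\chi_v\,dx\,dy.$$

Let $\Phi(v,\tau)$ be the vector with components $\mathrm{Re}\,C_k$ for $0\le k\le N-5$, and $\tau^{-1}\mathrm{Im}\,C_k$ for $1\le k\le N-5$. It is a polynomial in $(v,\tau)$. At $\tau=0$ its components are $\iint x^k\chi_v$ and $k\iint x^{k-1}y\chi_v$. So $\Phi(v^0,0)=0$ by (14).

We shall show that $\partial_v\Phi(v^0,0)$ is surjective. The implicit function theorem then gives a zero $v(\tau)$ of $\Phi(\cdot,\tau)$ near $v^0$ for all small $\tau>0$. Applying the map $(x,y)\mapsto(x,\tau y)$ to the corresponding wedge and epigraphs proves the lemma.

Suppose that the derivative is not surjective. Then there is a nonzero polynomial $H=p(x)+yq(x)$, with $\deg p\le N-5$ and $\deg q\le N-6$, such that $v\mapsto\iint H\chi_v$ is stationary at $v^0$.

Up to sign, $\chi_v$ is the winding number of a closed polygonal line, which equals $\Pi_{\pi/(2N)}$ at $v^0$. Move one vertex with velocity $\xi$. The derivative is, up to sign,

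$$\sum_e\langle\xi,n_e\rangle\int_eH\lambda_e.$$

The sum is over the two edges at that vertex, $n_e$ is the oriented unit normal, and $\lambda_e$ is the affine function on $e$ equal to 1 at that vertex and 0 at the other end. The two edges are not parallel. Hence $H$ is orthogonal to the affine functions on every edge of $\Pi_{\pi/(2N)}$.

Give $x$ weight 1 and $y$ weight 2, and let $d\le N-4$ be the weighted degree of $H$. Put $\phi=\pi/N$, and for $j=0,1$ define

$$T_j(\theta)=\int_{-1}^1t^j\,H\Big(\tfrac{1-t}2\gamma(\theta-\phi)+\tfrac{1+t}2\gamma(\theta+\phi)\Big)dt.$$

These are trigonometric polynomials of degree at most $d$, with $T_0$ even and $T_1$ odd. They vanish at the $N$ points $(4l+3)\pi/(2N)$, and by parity at the $N$ points $(4l+1)\pi/(2N)$. Since $2d<2N$, they vanish identically.

Let $w=\cos\phi+it\sin\phi$. The argument of $H$ has coordinates

$$x=\mathrm{Re}(e^{i\theta}w),\qquad y=\mathrm{Re}\big(e^{2i\theta}(2w\cos\phi-1)\big).$$

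The coefficient of $e^{id\theta}$ in $H$ is therefore

$$h(w)=A\,w^d+B\,w^{d-2}(w^2-2w\cos\phi+1),$$

where $(A,B)\ne(0,0)$, and $B=0$ if $d\le1$. As $T_0=T_1=0$, the integrals of $h(w)\,dw$ and $wh(w)\,dw$ from $e^{-i\phi}$ to $e^{i\phi}$ vanish. Evaluating them along the arc $w=e^{i\psi}$ gives

$$Aa_{d+1}+2Bb_d=0,\qquad Aa_{d+2}+2Bb_{d+1}=0, \tag{19}$$

where, for $k\ge1$,

$$a_k=\int_{-\phi}^{\phi}e^{ik\psi}d\psi=\frac{2\sin k\phi}{k},$$

$$b_k=\int_{-\phi}^{\phi}e^{ik\psi}(\cos\psi-\cos\phi)\,d\psi=\int_0^\phi\frac{2\sin kt}{k}\,\sin t\,dt.$$

These numbers are positive for $k<N$. So (19) is impossible if $B=0$, and we may assume $d\ge2$.

The function $L(t)=-\ln(\sin t/t)$ is increasing and strictly convex on $(0,\pi)$, and $(d+2)\phi<\pi$. Hence for $0<t\le\phi$

$$L((d+1)t)-L(dt)<L((d+2)\phi)-L((d+1)\phi).$$

Equivalently,

$$\frac{\sin((d+1)t)}{d+1}>\frac{a_{d+2}}{a_{d+1}}\cdot\frac{\sin(dt)}{d}.$$

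Integrating against $2\sin t\,dt$ gives $a_{d+1}b_{d+1}>a_{d+2}b_d$. So (19) forces $A=B=0$, a contradiction. □

*Proof of Theorem 4.* Suppose that a polygon $P_0\in\mathcal K$ contains $D_r$ in its interior and has an angle congruent to a wedge $W$ of Lemma 3. Insert $E$ and $E'$ into this angle by an orientation-preserving similarity of small ratio $\delta$. We obtain convex polygons $P,Q\in\mathcal K$, each with $m-1$ more vertices than $P_0$, and $d_H(P,Q)\ge c\delta$.

The function $\mathbf 1_P-\mathbf 1_Q$ annihilates the polynomials in $z$ of degree at most $N-5$. The argument for (16), with the kernel $(1-\xi z)^{-1}$, gives

$$\Big(\sum_k|c_k(P)-c_k(Q)|^2\Big)^{1/2}\le C\delta^{N-2}.$$

The two-point bound then yields a risk of at least $c\sigma^{1/(2m-2)}$.

For (i), take $m=n-2$ and fix $W$. Let $P_0\subset D_R$ be a triangle with this angle and with the origin in its interior. Choose $r_0$ so that $D_{r_0}$ lies in its interior.

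For (ii), take $m=n-3$. Start from an equilateral triangle inscribed in $D_R$, and push the midpoint of one side slightly outward. The resulting quadrilateral $P_0$ can have any angle sufficiently close to $\pi$ at the new vertex. □

### 5.5. Proofs of the Corollary and Theorem 5

Let a convex body have the same geometric moments up to order $n$ as a convex $n$-gon. The two sets share their centroid. After a common translation and dilation they belong to $\mathcal K$ for some $r$. By (4) with $j=0$ and $s=n$, they coincide.

For a regular $n$-gon centered at the origin and $k+l<n$, the integral $\iint z^k\bar z^l$ vanishes unless $k=l$. So rotating the polygon preserves all its moments of order below $n$.

For the last assertion, take $m=n-1$ in Lemma 3. Intersect $E$ and $E'$ with the half-plane below the line through the two extreme points $v_1,v_N$ of the deformed configuration. This gives two distinct convex $n$-gons whose complex moments agree up to order $N-5=2n-7$. □

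We turn to Theorem 5. For each $k$ there is a polynomial $\pi_k$ with $\int\pi_k(t)\Psi(t-u)\,dt=u^k$, because convolution with $\Psi$ is triangular with unit diagonal on polynomials. Integrate $\pi_k$ against $Y_j$ over a bounded interval that contains the supports of all blurred projections. This estimates

$$\iint_G(x\cos\theta_j+y\sin\theta_j)^k\,dx\,dy$$

with a centered Gaussian error of standard deviation $O(\sigma)$.

For $k<J$, these powers span the homogeneous polynomials of degree $k$. So all geometric moments of order at most $n+3$ are estimated with error $O(\sigma)$. By (5), fitting them by least squares over $\mathcal K$ has risk $O(\sigma^{1/(n-1)})$.

For the lower bound, take $P$ and $Q$ from the proof of Theorem 2(i). The difference of their blurred projections is

$$\iint\Psi(t-x\cos\theta_j-y\sin\theta_j)\,(\mathbf 1_P-\mathbf 1_Q)\,dx\,dy.$$

It is supported in a fixed interval. Subtracting the Taylor polynomial of degree $n-4$ at $z_0$ shows that it is $O(\delta^{n-1})$ uniformly in $t$. Now use (15) and the two-point bound with $\delta=c\sigma^{1/(n-1)}$. □
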